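# Optimal Confidence Bounds for Distributed Nyström Approximation with Heavy Tails and Corrupted Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Wang (2023) studied `DNyström`, which averages local ridge estimators built on shared Nyström centers. Their high-probability theorem admits only the square root of the number of partitions admitted in expectation. It also needs bounded outputs and multiplies the excess risk by $\log^2(1/\delta)$. We remove all three restrictions. For `DNyström` itself, we prove the optimal rate in probability for the full number of partitions, with an additive confidence term and no $\log N$ factor in the number of centers. We then replace the average by a spectral filter, keeping one round of communication and the same local solver. With finite noise variance and $b$ arbitrarily corrupted clients, the excess risk is of order

$$N^{-\frac{2r}{2r+\gamma}}+\Big(\frac{b+\log(1/\delta)}{N}\Big)^{\min\{1,\,2r/\alpha\}},$$

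where $r,\gamma,\alpha$ are the regularity, capacity and compatibility exponents. A matching lower bound holds for all estimators.

## 1. Introduction

Distributed kernel ridge regression splits $N$ examples among $m$ clients and averages the local solutions (Zhang et al., 2015). Nyström approximation restricts a solution to the span of $M$ kernel sections (Bach, 2013; Rudi et al., 2015). Li et al. (2023) combined the two. Put

$$\theta=\frac{2r+\gamma-\alpha}{2r+\gamma}.$$

They state the minimax rate $N^{-2r/(2r+\gamma)}$ in expectation for $m\lesssim N^\theta$, and in probability for $m\lesssim N^{\theta/2}$.

This leaves four questions about a single run of the method: 1) Is the square root necessary? 2) How small can the failure probability be before the rate deteriorates? 3) Are bounded outputs and reliable clients needed? 4) Are the logarithmic factors that the proofs require in $M$ needed?

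### 1.1 Contributions

**1) On the statistical front: the exact price of confidence and corruption.** We determine the minimax excess risk, up to constants, as a function of $N$, $\delta$ and $b$ under finite noise variance (Corollary 10 and Theorem 11). For $\theta>0$, the usual rate is attainable exactly when $b+\log(1/\delta)\lesssim N^{\min\{\theta,\,\gamma/(2r+\gamma)\}}$, provided there are enough clients.

**2) On the algorithmic front: filtered aggregation.** A polynomial-time, one-round method attains this risk with up to $N^\theta$ clients (Theorem 9). At the optimal rate, the number of centers per client does not depend on $\delta$.

**3) On the computational front: more partitions and fewer centers.** For the unmodified `DNyström`, the number of partitions allowed in probability rises from $N^{\theta/2}$ to $N^\theta$, and uniform sampling needs no $\log N$ oversampling (Theorem 7).

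**4) Proof techniques.** With $N^\theta$ clients, every local covariance operator can be a poor approximation of the population one. We control the average of their regularized inverses instead.

### 1.2 Related Work

**1) Distributed learning.** Rates in expectation appear in Zhang et al. (2015) and Lin and Cevher (2020). Markov's inequality converts them to probability bounds at the cost of a factor $1/\delta$. Bounds with logarithmic dependence on $\delta$ were obtained by Lin et al. (2020), Yin et al. (2021), Li et al. (2023) and Meng et al. (2026). Their one-round results have restrictions of square-root type, which further rounds can relax. Shang and Cheng (2017) studied limits on the number of machines for splines.

**2) Nyström approximation.** The usual analyses of uniform and ridge leverage sampling lose a logarithmic factor (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015; Wang and Wang, 2026). Determinantal sampling avoids it by using dependent draws (Dereziński et al., 2020). Krieg (2019) removed a similar logarithm in function approximation by sampling at several scales.

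**3) Heavy tails.** Mollenhauer et al. (2025) analyze ridge regression with at least three noise moments, and their bounds contain a term polynomial in $1/\delta$. Medians of estimators (Minsker, 2015; Hsu and Sabato, 2016) multiply the variance term by $\log(1/\delta)$. Tournaments (Lugosi and Mendelson, 2020) give an additive term under moment equivalence, but are not known to be efficient.

**4) Corrupted clients.** Yin et al. (2018) and Zhu et al. (2023) apply robust mean estimators to finite-dimensional distributed learning. Our aggregation step is the filter of Diakonikolas et al. (2017), in the weighted form studied by Zhu et al. (2022). Its use on block means follows Lugosi and Mendelson (2019), Diakonikolas et al. (2020) and Depersin and Lecué (2022).

## 2. Distributed Nyström Approximation

Let $K$ be a measurable kernel with separable RKHS $\mathcal H$ and $K(x,x)\le\kappa^2$. The sample $D$ consists of $N=mn\ge3$ independent pairs from $\rho$. It is split, independently of its values, into sets $D_1,\dots,D_m$ of size $n$. The target is $f_\rho(x)=\mathbb E[y\mid x]$, and the excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, the squared $L^2(\rho_X)$ distance. We write $\|\cdot\|_{D}$ and $\|\cdot\|_{D_j}$ for empirical $L^2$ norms. Throughout, $0<\lambda\le1$, and $a\ge1$ is an arbitrary fixed constant.

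### 2.1 Local Estimators and Nyström Centers

Given centers whose kernel sections span $\mathcal H_M$, client $j$ computes

$$\widehat f_j=\arg\min_{f\in\mathcal H_M}\ \frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\tag{1}$$

and returns its $M$ coefficients. `DNyström` gives all clients the same centers and outputs $\bar f=m^{-1}\sum_j\widehat f_j$.

The centers come from a *pool* $U=(u_1,\dots,u_{N_0})$ of independent inputs with law $\rho_X$. The pool may be the training inputs, as in Li et al. (2023), a uniform subsample of them, or an independent sample. The centers are $M$ independent draws from $U$ with probabilities $p_i$. We consider two rules and attach a budget $\Lambda$ to each.

- **Uniform sampling.** Here $p_i=1/N_0$ and $\Lambda=\lambda^{-\alpha}$.
- **Log-leverage sampling.** With $\mathbf K_U$ the kernel matrix of the pool, let
$$\pi_i=\Big[\log\Big(\mathbf I+\frac{\mathbf K_U}{\lambda N_0}\Big)\Big]_{ii}.$$
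Here the $p_i$ are any probabilities, determined by $U$, with $a\,p_i\sum_{i'}\pi_{i'}\ge\pi_i$. The budget is $\Lambda=\lambda^{-\gamma}$.

In terms of the ridge leverage scores $l_i(\mu)=[\mathbf K_U(\mathbf K_U+\mu N_0\mathbf I)^{-1}]_{ii}$,

$$\pi_i=\int_\lambda^\infty l_i(\mu)\,\frac{d\mu}{\mu}.\tag{2}$$

Constant-factor estimates of $l_i$ on a dyadic grid, such as those of Rudi et al. (2018), therefore suffice.

### 2.2 Filtered Distributed Nyström Approximation

The server measures functions with the inner product

$$\langle f,f'\rangle_U=\frac1{N_0}\sum_i f(u_i)f'(u_i)+\lambda\langle f,f'\rangle_K .$$

**Algorithm 1 (Filtered `DNyström`, with $k\le m$ groups)**

1. Form $k$ groups of $\lfloor m/k\rfloor$ clients, ignoring any remainder. Draw $M$ centers independently for each group.
2. In parallel, each client solves (1) with its group's centers and returns the coefficients.
3. Let $Z_g$ be the average of the functions received from group $g$. Set $w_1=\dots=w_k=1$.
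4. While $\sum_gw_g\ge2k/5$:
   - Record $Z_w=\sum_gw_gZ_g/\sum_gw_g$ and $V_w=\max_{\|v\|_U=1}k^{-1}\sum_gw_g\langle v,Z_g-Z_w\rangle_U^2$. Leave the loop if $V_w=0$.
   - For a maximizing $v$, put $\tau_g=\langle v,Z_g-Z_w\rangle_U^2$. Multiply each $w_g$ by $1-\tau_g/\max_{g':w_{g'}>0}\tau_{g'}$.
5. Output the recorded $Z_w$ with the least $V_w$, denoted $\widetilde f$.

Each pass sets a positive weight to zero. After forming the Gram matrix of the $Z_g$, the server thus solves at most $k$ eigenproblems of size $k$. The output uses at most $kM$ centers, while each client handles only $M$.

## 3. Main Results

**Definition 1 (Effective dimension).** Let $C=\mathbb E[K_x\otimes K_x]$ and $C_\mu=C+\mu I$, and let $L$ be the integral operator of $K$ on $L^2(\rho_X)$. Put

$$\mathcal N_x(\mu)=\langle K_x,C_\mu^{-1}K_x\rangle_K,\qquad \mathcal N(\mu)=\mathbb E\,\mathcal N_x(\mu),\qquad\mathcal N_\infty(\mu)=\sup_x\mathcal N_x(\mu).$$

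All our upper bounds use the following assumptions of Li et al. (2023).

**Assumption 2 (Regularity).** $f_\rho=L^rg_\rho$ with $r\in(0,1]$ and $\|g_\rho\|_\rho\le R$.

**Assumption 3 (Capacity).** $\mathcal N(\mu)\le C_0\mu^{-\gamma}$ for all $\mu>0$, with $\gamma\in(0,1]$.

**Assumption 4 (Compatibility).** $\mathcal N_\infty(\mu)\le C_1\mu^{-\alpha}$ for all $\mu>0$, with $\alpha\in[\gamma,1]$.

We write the failure probability as $\delta=e^{-t}$ with $t\ge1$, and put $\ell=t+\log N$. The letter $c$ denotes a sufficiently large constant. Both $c$ and the constants in $\lesssim$ depend only on $r,\gamma,\alpha,R,C_0,C_1,\kappa,a$ and the noise bound.

### 3.1 Existing Results for `DNyström`

**Proposition 5 (as stated in Theorem 16 of Li et al., 2023).** *Let $|y|\le B$, $\theta\ge0$ and $\lambda=N^{-1/(2r+\gamma)}$. Suppose $m\lesssim N^{\theta/2}$, with $M\gtrsim\lambda^{-\alpha}$ uniform centers or $M\gtrsim\lambda^{-\gamma}$ ridge leverage centers. Then, with probability $1-4\delta$,*

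$$\|\bar f-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}\log^2(2/\delta).$$

Their proof uses an additional factor of order $\log(N/\delta)$ in $M$. We do not rely on this proposition.

### 3.2 Optimal Convergence Rates for `DNyström` in Probability

Let $\widehat C_j$ be the empirical covariance operator on $D_j$. Define

$$Q_j=(\widehat C_j+\lambda I)^{-1},\qquad q=\Big\|C_\lambda^{1/2}\Big(\frac1m\sum_jQ_j\Big)C_\lambda^{1/2}\Big\|,\qquad\|f\|_\lambda=\|C_\lambda^{1/2}f\|_K .$$

Note that $\|f\|_\rho\le\|f\|_\lambda$. Let $P_j$ project onto the span of the centers of client $j$, and put $G_j=P_j(P_j\widehat C_jP_j+\lambda I)^{-1}P_j$.

**Lemma 6 (Error decomposition).** *For every $h_j$ in the range of $P_j$,*

$$\widehat f_j-h_j=\underbrace{G_j\Big[\frac1n\sum_{D_j}(f_\rho-h_j)(x)K_x-\lambda h_j\Big]}_{\text{empirical error }e_j}+\underbrace{G_j\,\frac1n\sum_{D_j}(y-f_\rho(x))K_x}_{\text{sample noise }z_j}.$$

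*Put $A_j=\|f_\rho-h_j\|_{D_j}+\lambda\langle h_j,Q_jh_j\rangle_K^{1/2}$. For all $v\in\mathcal H$ and real $\eta_1,\dots,\eta_m$,*

$$|\langle v,e_j\rangle_K|\le A_j\langle v,Q_jv\rangle_K^{1/2},\qquad\Big\|\frac1m\sum_j\eta_je_j\Big\|_\lambda^2\le\frac qm\sum_j\eta_j^2A_j^2.\tag{3}$$

These bounds are deterministic, and $q$ does not involve the centers. They therefore apply when the centers are drawn from the training inputs.

**Theorem 7 (Excess risk of `DNyström`).** *Let $|y|\le B$. Suppose that*

$$\max\{m,\ \ell^{1+1/\alpha}\}\le aN\lambda^\alpha,\tag{4}$$

*that $N_0\ge c\ell\lambda^{-\alpha}$, and that $M\ge ct\Lambda$. Then, with probability at least $1-e^{-t}$,*

$$\|\bar f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}+t}{N}.$$

*If the conditions hold for $t=1$, then also $\mathbb E\|\bar f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\lambda^{-\gamma}/N$.*

**Corollary 8 (The full number of partitions).** *Let $|y|\le B$, $\theta>0$ and $\lambda=N^{-1/(2r+\gamma)}$, and take the training inputs as the pool. Suppose that $N\ge c$ and*

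$$m\le aN^\theta,\qquad M\ge ct\Lambda,\qquad1\le t\le N^{\theta\alpha/(1+\alpha)}.$$

*Then $\|\bar f-f_\rho\|_\rho^2\lesssim N^{-2r/(2r+\gamma)}+t/N$ with probability at least $1-e^{-t}$.*

### 3.3 Optimal Convergence Rates with Heavy Tails and Corrupted Clients

We now allow an adversary to replace the messages of at most $b$ clients. The adversary sees all data and all random choices before selecting these clients, but cannot alter the pool. Neither $y$ nor $f_\rho$ is assumed bounded.

**Theorem 9 (Excess risk of filtered `DNyström`).** *Let $\mathbb E[(y-f_\rho(x))^2\mid x]\le\sigma^2$, and let the pool be independent of $D$. Suppose that*

$$\max\{m,\ (\log N)^{1+1/\alpha}\}\le aN\lambda^\alpha,\qquad N_0\ge c\ell\lambda^{-\alpha},\qquad M\ge c\Lambda,$$

*and that $\max\{4b,ct\}\le k\le m$. Then, with probability at least $1-e^{-t}$, for every action of the adversary,*

$$\|\widetilde f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}+k}{N}.$$

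*The same holds if all groups share one set of $M\ge ct\Lambda$ centers.*

Define

$$\mathcal R(N,b,t)=N^{-\frac{2r}{2r+\gamma}}+\Big(\frac{b+t}N\Big)^{\min\{1,\,2r/\alpha\}}.$$

**Corollary 10 (Optimal tuning).** *In the setting of Theorem 9, take*

$$k=\lceil\max\{4b,ct\}\rceil,\qquad\lambda=\max\{N^{-1/(2r+\gamma)},(k/N)^{1/\alpha}\},$$

*with $N_0$ and $M$ as required there. Suppose either that $\theta>0$ and $N\ge c$, or that $b+t\ge(\log N)^{1+1/\alpha}$. For every $m$ with $k\le m\le a\max\{N^\theta,k\}$, with probability at least $1-e^{-t}$,*

$$\|\widetilde f-f_\rho\|_\rho^2\lesssim\mathcal R(N,b,t).$$

If $\ell\le N^\theta/c$, a pool of size at most $N$ suffices, so the server can set it aside from the training data at a constant cost in risk. The second alternative in the corollary also covers $2r+\gamma\le\alpha$.

### 3.4 Lower Bounds

Let $\mathcal P$ be the class of pairs $(K,\rho)$ that satisfy Assumptions 2–4 with $\kappa^2=C_0=C_1=2$ and $R=1$, and have conditional noise variance at most $1$. The upper bounds above are uniform over such classes. The examples below may depend on $N$ and the other parameters.

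**Theorem 11 (Minimax lower bound).** *Let $t\ge2$ and $b+t\le N$. Consider any estimator, which may know $K$ and $\rho_X$ and may ask the clients for their raw data. There are a problem in $\mathcal P$ and an adversary controlling at most $b$ clients for which its excess risk is at least $\mathcal R(N,b,t)/c$ with probability greater than $e^{-t}$.*

Elementary missing-mass examples show that the budgets in Corollary 8 are also of the right order.

**Proposition 12 (Necessary budgets).** *Let $\theta\ge0$. Each statement holds for some problem in $\mathcal P$ with $|y|\le1$.*

1. *With uniform centers, $\inf_{f\in\mathcal H_M}\|f-f_\rho\|_\rho^2\gtrsim M^{-2r/\alpha}$ with probability at least $1/2$.*
2. *With uniform centers, $2r\ge\alpha$ and $t\le M$, this infimum is $\gtrsim(t/M)^{2r/\alpha}$ with probability greater than $e^{-t}$.*
3. *With any $M$ centers, the infimum is $\gtrsim M^{-2r/\gamma}$.*
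4. *For any centers and any $\lambda$, $\|\bar f-f_\rho\|_\rho^2\gtrsim(m/N)^{2r/\alpha}$ with probability at least $1/2$.*
5. *Let $\lambda=N^{-1/(2r+\gamma)}$. Draw $M\le\lambda^{-\gamma}(\log N)/c$ centers from the training inputs with $p_i\propto l_i(\lambda)$. Then the infimum is at least $\lambda^{3r/2}/4$ with probability tending to one.*

By part 5, ordinary ridge leverage scores cannot attain the budget $M\asymp\lambda^{-\gamma}$ that log-leverage scores attain.

### 3.5 Compared with Related Work

The table takes $\theta>0$ and $\lambda=N^{-1/(2r+\gamma)}$, and omits constants. The ranges of $t$ and $b$ are those stated above.

| | Li et al. (2023), Theorem 16 | Corollary 8 | Theorem 9 |
|---|---|---|---|
| Partitions | $N^{\theta/2}$ | $N^\theta$ | $N^\theta$ |
| Centers per client | $\Lambda(t+\log N)$ | $\Lambda t$ | $\Lambda$ |
| Outputs | bounded | bounded | finite variance |
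| Corrupted clients | none | none | $b\le m/4$ |
| Excess risk | $t^2\lambda^{2r}$ | $\lambda^{2r}+t/N$ | $\lambda^{2r}+(b+t)/N$ |

**1) On the statistical front.** In the basic case $r=1/2$, $\gamma=\alpha=1$, Proposition 5 gives risk $\mathcal O(N^{-1/2})$ at fixed confidence with $N^{1/4}$ clients. Theorem 9 gives it with $\sqrt N$ clients, a quarter of them corrupted, and failure probability $e^{-\sqrt N/c}$. The standard guarantee for a geometric median of $k$ group estimators has variance term $k\lambda^{-\gamma}/N$, which is optimal only for bounded $k$. Ours is $(k+\lambda^{-\gamma})/N$.

**2) On the computational front.** In the same case, the time per client falls from $N^{7/4}$, up to logarithms, to $N^{3/2}$.

**3) Scope.** At fixed $b$ and $t$, we cover the endpoint $\theta=0$ only up to logarithms. Li et al. (2023) include it, but their Lemmas 21 and 22 omit the dimension factor in the operator Bernstein inequality. That factor is needed, since a sample of size $\mathcal O(d)$ from $d$ equally likely orthogonal features misses one of them with probability tending to one.

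## 4. Conclusion

High-probability guarantees for `DNyström` need no reduction in the number of partitions. With filtered aggregation, the same local computations attain the minimax risk under finite noise variance and corrupted clients. The filter uses a trusted pool of unlabeled inputs, and we leave open whether this can be avoided.

## Appendix A. Proofs

Unmarked inner products are those of $\mathcal H$, except in Lemmas 16, 20 and 21, which concern general spaces. In Sections A.1–A.3 we have $1\le m\le aN\lambda^\alpha$, so $\log(1/\lambda)\lesssim\log N$. Put $\delta_0=e^{-t}\lambda^3/10$. Then

$$\log(N/\delta_0)\lesssim\ell,\qquad\log(1/\delta_0)\lesssim t+\lambda^{-\gamma}.$$

### A.1 Operators

We use two forms of Bernstein's inequality. First, the mean of $k$ i.i.d. variables $\xi_i\in[0,\omega]$ is at most $2\mathbb E\xi_1+2\omega\log(1/\delta)/k$ with probability at least $1-\delta$.

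Second, let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|X_i\|\le\omega$, $\|\sum\mathbb EX_i^2\|\le v$ and $\operatorname{Tr}\sum\mathbb EX_i^2\le dv$, with $d\ge1$. Then, with probability at least $1-\delta$, the norm $\|\sum X_i\|$ is at most an absolute constant times

$$\sqrt{v\log(2d/\delta)}+\omega\log(2d/\delta)$$

(Minsker, 2017; see also Tropp, 2015, Chapter 7).

**Lemma 13.** *Let $W_1,\dots,W_k$ be i.i.d., with $0\preceq W_i\preceq\omega I$ and $\mathbb EW_i\preceq c_0CC_\lambda^{-1}$ for a constant $c_0$. With probability at least $1-\delta_0/N$,*

$$\Big\|\frac1k\sum_iW_i-\mathbb EW_1\Big\|\lesssim\sqrt{\omega\ell/k}+\omega\ell/k.$$

*In particular, for $\mu\ge\lambda$, the empirical covariance $\widehat C$ of $k\ge c\ell\mu^{-\alpha}$ inputs satisfies $\frac12C_\mu\preceq\widehat C+\mu I\preceq\frac32C_\mu$ with this probability.*

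**Proof.** We have $\mathbb E(W_i-\mathbb EW_i)^2\preceq\omega c_0CC_\lambda^{-1}$. Apply the operator inequality with $d=\max\{1,\mathcal N(\lambda)\}$. For the second claim, take $W_i=C_\mu^{-1/2}K_{x_i}\otimes C_\mu^{-1/2}K_{x_i}$ and $\omega=C_1\mu^{-\alpha}$. ∎

The next proof uses the monotonicity and concavity of a rank-one update. This device appears in Kalman filtering (Sinopoli et al., 2004) and in randomly pivoted Cholesky (Chen et al., 2025).

**Lemma 14 (Expected resolvent).** *There is a constant $c_0$ such that $\mathbb EQ_j\preceq c_0C_\lambda^{-1}$.*

**Proof.** With $c_1=2\max\{1,\kappa^2,C_1\}$, every $s\ge0$ satisfies

$$\langle K_x,(I+sC)^{-1}K_x\rangle\le c_1(1+s)^{\alpha-1}.$$

Indeed, the left side is at most $\kappa^2$, and at most $C_1s^{\alpha-1}$ when $s\ge1$.

For positive $X$, define

$$\Phi_x(X)=X-\frac{XK_x\otimes XK_x}{n\lambda+\langle K_x,XK_x\rangle}.$$

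Then

$$\langle v,\Phi_x(X)v\rangle=\min_{\xi\in\mathbb R}\big\{\langle v-\xi K_x,X(v-\xi K_x)\rangle+n\lambda\xi^2\big\},$$

so $\Phi_x$ is monotone and concave. Let $X_0=I$ and $X_i=\Phi_{x_i}(X_{i-1})$, where $x_1,\dots,x_n$ are the inputs in $D_j$. By the Sherman–Morrison formula, $X_n=\lambda Q_j$.

Set $s_0=0$ and $s_{i+1}=s_i+\Delta_i$, where $\Delta_i=[n\lambda+c_1(1+s_i)^{\alpha-1}]^{-1}$. If $\mathbb EX_i\preceq T:=(I+s_iC)^{-1}$, then independence, concavity and monotonicity give

$$\mathbb EX_{i+1}\preceq\mathbb E_x\Phi_x(T)\preceq T-\Delta_iTCT\preceq(I+s_{i+1}C)^{-1}.$$

The last step uses $1-z\le(1+z)^{-1}$. By induction, $\lambda\mathbb EQ_j\preceq(I+s_nC)^{-1}$.

Since $\Delta_i\le1+s_i$, we have $(1+s_i)^{\alpha-1}\le2s^{\alpha-1}$ for $s\in(s_i,s_{i+1}]$. Hence

$$n=\sum_{i<n}\Delta_i\big[n\lambda+c_1(1+s_i)^{\alpha-1}\big]\le n\lambda s_n+2c_1s_n^\alpha/\alpha.$$

As $1/n\le a\lambda^\alpha$, this gives $1\le\lambda s_n+(2ac_1/\alpha)(\lambda s_n)^\alpha$. Thus $\lambda s_n\ge1/c_0$ for a constant $c_0\ge1$, and $\mathbb EQ_j\preceq(\lambda I+C/c_0)^{-1}\preceq c_0C_\lambda^{-1}$. ∎

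**Lemma 15 (Average resolvent).** *Under (4), $q\lesssim1$ with probability at least $1-2\delta_0$, and $\mathbb Eq\lesssim1$.*

**Proof.** Put $W_j=C^{1/2}Q_jC^{1/2}$. Since $\lambda Q_j\preceq I$, we have $q\le1+\|m^{-1}\sum_jW_j\|$.

Let $\mu=\max\{\lambda,(c\ell/n)^{1/\alpha}\}$. By Lemma 13 and a union bound, with probability at least $1-\delta_0$, every $j$ satisfies

$$\widehat C_j+\lambda I\succeq\frac\lambda\mu(\widehat C_j+\mu I)\succeq\frac\lambda{2\mu}C_\mu .$$

On this event $\|W_j\|\le\omega:=2\mu/\lambda$ for all $j$, which settles the case $\mu=\lambda$.

Otherwise, (4) and $n\lambda^\alpha\ge1/a$ give

$$\frac{\omega\ell}m\lesssim\frac{\ell^{1+1/\alpha}}{N\lambda^\alpha}\,(n\lambda^\alpha)^{1-1/\alpha}\lesssim1.$$

Apply Lemma 13 to $W_j\mathbf 1\{\|W_j\|\le\omega\}$, whose mean is at most $c_0CC_\lambda^{-1}$ by Lemma 14. This proves the first claim. The second follows because $q\le1+\kappa^2/\lambda$ always. ∎

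For determinantal sampling, the conclusion of the next lemma holds with equality (Dereziński et al., 2020). Its inclusion probabilities parallel the geometric means that Lyons and Steif (2003) use to compare stationary determinantal and product measures. We give a direct proof.

**Lemma 16 (Independent sampling).** *Let $\psi_1,\dots,\psi_{N_0}$ be vectors in a Hilbert space, with Gram matrix $\Gamma$, and let $\Sigma=\sum_i\psi_i\otimes\psi_i$. Select each $i$ independently with probability at least $1-\exp(-[\log(I+\Gamma)]_{ii})$. Let $\Pi$ project onto the orthogonal complement of the selected vectors. Then $\mathbb E\Pi\preceq(I+\Sigma)^{-1}$.*

**Proof.** We may discard zero vectors and work in the span of the others. By monotonicity, we may assume the probabilities equal the stated bounds. For $s\in[0,1]$, put

$$T_s=(I+s\Sigma)^{-1},\qquad\omega_i(s)=\langle\psi_i,T_s\psi_i\rangle=[\Gamma(I+s\Gamma)^{-1}]_{ii}.$$

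Then $\int_0^1\omega_i=[\log(I+\Gamma)]_{ii}$. We may therefore select $i$ when an independent Poisson clock of rate $\omega_i(s)$ first rings. Let $\Pi_s$ be the projection at time $s$, and let $W_s=\mathbb E\Pi_s$.

Adding $\psi_i$ changes $\langle v,\Pi_sv\rangle$ to $\min_\xi\langle v-\xi\psi_i,\Pi_s(v-\xi\psi_i)\rangle$. This is at most $\langle H_iv,\Pi_sH_iv\rangle$ for the deterministic map

$$H_iv=v-\frac{\langle\psi_i,T_sv\rangle}{\omega_i(s)}\psi_i.$$

Consequently, $W_s'\preceq\sum_i\omega_i(H_i^*W_sH_i-W_s)$. Direct computation gives

$$\sum_i\omega_i(H_i^*T_sH_i-T_s)=-T_s\Sigma T_s=T_s'.$$

Thus $X_s=\exp(\int_0^s\sum_i\omega_i)\,(W_s-T_s)$ satisfies $X_0=0$ and $X_s'\preceq\sum_i\omega_iH_i^*X_sH_i$. Let $\chi(s)$ be the positive part of the largest eigenvalue of $X_s$. Then $\chi(s)\le\int_0^s(\sum_i\omega_i\|H_i\|^2)\,\chi$, with a bounded coefficient. Grönwall's inequality gives $\chi=0$, so $W_1\preceq T_1$. ∎

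### A.2 Estimates for Error Terms

#### A.2.1 Estimate for empirical error

**Proof of Lemma 6.** The normal equations give $\widehat f_j=G_j\,n^{-1}\sum_{D_j}yK_x$. Also $G_j(\widehat C_j+\lambda I)h=h$ for $h$ in the range of $P_j$. Subtracting gives the decomposition.

The second identity also gives $G_j(\widehat C_j+\lambda I)G_j=G_j$. Hence $Q_j^{-1/2}G_jQ_j^{-1/2}$ is an orthogonal projection, and

$$G_j\widehat C_jG_j+\lambda G_j^2=G_j\preceq Q_j.\tag{5}$$

By Cauchy–Schwarz,

$$|\langle v,e_j\rangle|\le\|f_\rho-h_j\|_{D_j}\langle v,G_j\widehat C_jG_jv\rangle^{1/2}+\lambda\langle v,G_jv\rangle^{1/2}\langle h_j,G_jh_j\rangle^{1/2}.$$

With (5), this is the first bound in (3). For the second, apply Cauchy–Schwarz over $j$ and take the supremum over $v$ with $\langle v,C_\lambda^{-1}v\rangle\le1$. ∎

#### A.2.2 Estimate for approximation error

Let $f_\lambda=C_\lambda^{-1}\mathbb E[f_\rho(x)K_x]$.

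**Lemma 17.** *Every $h\in\mathcal H$ satisfies*

$$\max\big\{\|h-f_\rho\|_\rho,\ \lambda\|C_\lambda^{-1/2}h\|_K\big\}\le R\lambda^r+\|h-f_\lambda\|_\lambda.\tag{6}$$

*Moreover, $\|f_\lambda\|_\infty^2\lesssim1+\lambda^{2r-\alpha}\log(e/\lambda)$.*

**Proof.** We have $f_\rho-f_\lambda=\lambda(L+\lambda I)^{-1}L^rg_\rho$. The polar decomposition of the inclusion $\mathcal H\to L^2(\rho_X)$ gives $f_\lambda=C^{r+1/2}C_\lambda^{-1}g'$ with $\|g'\|_K\le R$. Since $\lambda(z+\lambda)^{r-1}\le\lambda^r$ for $z\ge0$, (6) holds for $h=f_\lambda$. The general case follows from the triangle inequality and $\lambda^2C_\lambda^{-1}\preceq C_\lambda$.

Next, $f_\lambda(x)^2\le R^2\langle K_x,C_\lambda^{2r-1}K_x\rangle$, which is bounded for $r\ge1/2$. For $r<1/2$,

$$\langle K_x,C_\lambda^{2r-1}K_x\rangle=\frac{\sin2\pi r}{\pi}\int_0^\infty\mu^{2r-1}\mathcal N_x(\lambda+\mu)\,d\mu.$$

Bound $\mathcal N_x(\lambda+\mu)$ by $C_1\lambda^{-\alpha}$ on $(0,\lambda)$, by $C_1\mu^{-\alpha}$ on $(\lambda,1)$, and by $\kappa^2/\mu$ on $(1,\infty)$. Integrating gives the claim. ∎

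#### A.2.3 Estimate for Nyström error

Let $\widehat C_U$ be the empirical covariance of the pool. For a constant $c_2\ge1$, call the pool *regular* if

$$\tfrac12C_\lambda\preceq\widehat C_U+\lambda I\preceq\tfrac32C_\lambda\qquad\text{and}\qquad2\pi_i\le c_2\Lambda p_i\ \text{ for all }i.$$

**Lemma 18 (Nyström error).** *Let $N_0\ge c\ell\lambda^{-\alpha}$. For a suitable $c_2$, the pool is regular with probability at least $1-2\delta_0$. Given a regular pool, $d_M=\min_{h\in\mathcal H_M}\|h-f_\lambda\|_\lambda^2$ satisfies*

$$\mathbb E\,d_M\le16R^2\lambda^{2r}\quad\text{if }M\ge2c_2\Lambda,$$

$$\mathbb P\big(d_M>16eR^2\lambda^{2r}\big)\le e^{-s}\quad\text{if }s\ge1\text{ and }M\ge6c_2s\Lambda.$$

**Proof.** *Regularity.* The first condition follows from Lemma 13. It implies $\widehat C_U+\mu I\succeq C_\mu/2$ for all $\mu\ge\lambda$. Since $N_0l_i(\mu)=\langle K_{u_i},(\widehat C_U+\mu I)^{-1}K_{u_i}\rangle$, (2) gives

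$$\pi_i\le\frac{2\zeta(u_i)}{N_0},\qquad\zeta(x)=\int_\lambda^\infty\mathcal N_x(\mu)\frac{d\mu}\mu\le\frac{C_1}{\alpha}\lambda^{-\alpha}.$$

This is the second condition for uniform sampling. Also $\mathbb E\zeta\le C_0\lambda^{-\gamma}/\gamma$. Bernstein's inequality then gives $\sum_i\pi_i\lesssim\lambda^{-\gamma}$ outside a further event of probability $\delta_0$, which covers log-leverage sampling.

*A Poisson number of draws.* Put $F=\lambda^{-2}(\widehat C_U+2\lambda I)$ and $\psi_i=N_0^{-1/2}F^{1/2}K_{u_i}$. Then

$$I+\Sigma=(I+\widehat C_U/\lambda)^2,\qquad I+\Gamma=\big(\mathbf I+\mathbf K_U/(\lambda N_0)\big)^2,$$

so $[\log(I+\Gamma)]_{ii}=2\pi_i$. Make $M'$ draws, where $M'$ is Poisson with mean $c_2\Lambda$. Each $i$ then appears independently, with probability at least $1-e^{-2\pi_i}$.

Since $C_\lambda\preceq2\lambda^2F$, we have $d_{M'}\le2\lambda^2\|\Pi F^{1/2}f_\lambda\|_K^2$. Lemma 16, regularity and (6) give

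$$\mathbb E\,d_{M'}\le2\lambda^2\langle f_\lambda,F(I+\widehat C_U/\lambda)^{-2}f_\lambda\rangle\le4\lambda^2\langle f_\lambda,(\widehat C_U+\lambda I)^{-1}f_\lambda\rangle\le8R^2\lambda^{2r}.$$

*A fixed number of draws.* If $M\ge2c_2\Lambda$, then $\mathbb P(M'\le M)\ge1/2$. Additional draws can only decrease the distance, so $\mathbb Ed_M\le2\mathbb Ed_{M'}$.

If $M\ge6c_2s\Lambda$, the draws contain $\lceil s\rceil$ independent batches of size $\lceil2c_2\Lambda\rceil$. By Markov's inequality, each batch exceeds $16eR^2\lambda^{2r}$ with probability at most $1/e$. One successful batch suffices. ∎

#### A.2.4 Estimate for sample variance

Given the inputs, the pool and the centers, the $z_j$ are independent and centered.

**Lemma 19 (Sample variance).** *(i) Let $|y|\le B$ and $\bar z=m^{-1}\sum_jz_j$. Conditionally on the inputs, pool and centers, $\mathbb E\|\bar z\|_\rho^2\le B^2q\,\mathcal N(\lambda)/N$. Under the same conditioning, with probability at least $1-e^{-s}$,*

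$$\|\bar z\|_\rho^2\le B^2q\,\frac{2\mathcal N(\lambda)+3s}{N}.$$

*(ii) Let the conditional noise variance be at most $\sigma^2$, and condition on a pool independent of $D$. Then*

$$\mathbb E\langle v,z_j\rangle^2\le\frac{c_0\sigma^2}n\langle v,C_\lambda^{-1}v\rangle,\qquad\mathbb E\|z_j\|_\lambda^2\le\frac{(c_0+1)\sigma^2\mathcal N(\lambda)}n.$$

*The bounds in (ii) remain valid if we also condition on the centers.*

**Proof.** (i) Write $C^{1/2}\bar z=J\varepsilon$, where $\varepsilon_i=y_i-f_\rho(x_i)$. By (5),

$$JJ^*=\frac1{Nm}\sum_jC^{1/2}G_j\widehat C_jG_jC^{1/2}\preceq\frac qNCC_\lambda^{-1}.$$

Taking traces gives the expectation bound. Hoeffding's lemma gives $\mathbb Ee^{u^\top\varepsilon}\le e^{B^2|u|^2/2}$ for all $u$. For such vectors, Hsu et al. (2012) prove that, with $S=J^*J$,

$$\|J\varepsilon\|^2\le B^2\big(\operatorname{Tr}S+2\sqrt{s\operatorname{Tr}S^2}+2s\|S\|\big)$$

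with probability at least $1-e^{-s}$. The right side is at most $B^2(2\operatorname{Tr}S+3s\|S\|)$.

(ii) The conditional covariance of $z_j$ is at most $\sigma^2G_j\widehat C_jG_j/n$. The first bound follows from (5) and Lemma 14. Also by (5),

$$\operatorname{Tr}(C_\lambda G_j\widehat C_jG_j)\le\operatorname{Tr}(CQ_j)+\operatorname{Tr}(\widehat C_jQ_j).$$

The first trace has mean at most $c_0\mathcal N(\lambda)$. The second has mean at most $\mathcal N(\lambda)$, because $\widehat C_jQ_j=I-\lambda Q_j$ and $\mathbb EQ_j\succeq C_\lambda^{-1}$ by convexity of the inverse. ∎

#### A.2.5 Estimate for aggregation error

The next two lemmas adapt known arguments, and we include proofs for completeness. The Gaussian rounding in Lemma 20 follows Depersin and Lecué (2022). The invariant in Lemma 21 is the usual one for the filter (Zhu et al., 2022).

**Lemma 20.** *Let $Y_1,\dots,Y_k$ be independent vectors in a Euclidean space, not necessarily centered, and let $\eta_g$ be independent uniform signs. Suppose that*

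$$\max_g\sup_{\|v\|\le1}\mathbb E|\langle v,Y_g\rangle|\le\varrho,\qquad\mathbb E\Big\|\frac1k\sum_g\eta_gY_g\Big\|\le\varrho.$$

*With probability at least $1-e^{-k/51200}$, there is a set $\mathcal I$ of at least $19k/20$ indices such that $\sum_{g\in\mathcal I}\langle v,Y_g\rangle^2\le2k(960\varrho)^2$ for all unit $v$.*

**Proof.** Put $\beta=1/160$, $s=6\varrho/\beta$ and $\varphi(u)=\min\{|u|/s,1\}$. Let

$$\Psi=\sup_{\|v\|\le1}\frac1k\sum_g\varphi(\langle v,Y_g\rangle).$$

Symmetrization and contraction give $\mathbb E\Psi\le3\varrho/s=\beta/2$. By the bounded differences inequality, $\Psi\le\beta$ with probability at least $1-e^{-k\beta^2/2}$. On that event, every $v$ satisfies

$$\frac1k\sum_g\varphi(\langle v,Y_g\rangle)\le\beta(1+\|v\|).$$

Fix $X\succeq0$ with trace one, and average this inequality over $v\sim N(0,X)$. The right side averages to at most $2\beta$. If $\langle Y_g,XY_g\rangle>s^2$, then $\varphi(\langle v,Y_g\rangle)$ has mean at least $\mathbb E\min\{|\xi|,1\}\ge1/2$, where $\xi$ is standard normal. So at most $4\beta k$ indices have this property.

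Let $\mathcal W=\{w\in[0,1]^k:\sum_g(1-w_g)\le4\beta k\}$. We have shown that

$$\max_X\min_{w\in\mathcal W}\sum_gw_g\langle Y_g,XY_g\rangle\le ks^2.$$

By the minimax theorem, one $w\in\mathcal W$ works for all $X$. Take $\mathcal I=\{g:w_g\ge1/2\}$, which omits at most $8\beta k=k/20$ indices. ∎

**Lemma 21.** *Run steps 3–5 of Algorithm 1 on any points $Z_1,\dots,Z_k$ of a Euclidean space. Suppose there are a point $h$ and a set $\mathcal I$ with $|\mathcal I|\ge0.7k$ such that $\sum_{g\in\mathcal I}\langle v,Z_g-h\rangle^2\le ks^2$ for all unit $v$. Then the output is within distance $10s$ of $h$.*

**Proof.** Call $w$ *safe* if the weight removed from $\mathcal I$ is at most the weight $\nu$ removed from $\mathcal I^c$. The initial weights are safe. Safe weights have total at least $0.4k$, and

$$\frac{\sum_{\mathcal I^c}w_g}{\sum_{\mathcal I}w_g}\le\frac{0.3k-\nu}{0.7k-\nu}\le\frac37.$$

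Suppose that $w$ is safe and $V_w>4s^2$. For the maximizing direction $v$, put $\xi_g=\langle v,Z_g-Z_w\rangle$, $S=\sum_{\mathcal I}w_g\xi_g^2$ and $S'=\sum_{\mathcal I^c}w_g\xi_g^2$. The weighted sum of squares of $(\xi_g)_{g\in\mathcal I}$ about its own weighted mean is at most $ks^2$. Since $\sum_gw_g\xi_g=0$, Cauchy–Schwarz gives

$$S\le ks^2+\frac{(\sum_{\mathcal I^c}w_g\xi_g)^2}{\sum_{\mathcal I}w_g}\le ks^2+\frac37S'.$$

If $S>S'$, then $S\le7ks^2/4$ and $kV_w=S+S'\le7ks^2/2$, a contradiction. So $S\le S'$. The update removes weight from $\mathcal I$ and $\mathcal I^c$ in the ratio $S:S'$, so the new weights are safe.

Each pass sets a positive weight to zero, so this cannot continue indefinitely. Some recorded $w$ therefore has $V_w\le4s^2$, and so does the selected one. The selected $w$ also has $\sum_{\mathcal I}w_g\ge0.1k$. The triangle inequality in the weighted $\ell^2$ norm on $\mathcal I$ gives, for every unit $v$,

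$$\sqrt{0.1}\,|\langle v,Z_w-h\rangle|\le s+\sqrt{V_w}\le3s.\qquad∎$$

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 7.** Put $\epsilon=\lambda^{2r}+(\lambda^{-\gamma}+t)/N$. Let $\mathcal E$ be the event, determined by the inputs and the pool, on which the following hold:

- The pool is regular (Lemma 18).
- $q\lesssim1$ (Lemma 15).
- $\|f\|_D\lesssim\|f\|_\lambda$ for all $f\in\mathcal H$ (Lemma 13, since $\ell\lambda^{-\alpha}/N\le a$).
- $\|f_\rho-f_\lambda\|_D^2\lesssim\epsilon$.

For the last item, Bernstein's inequality and Lemma 17 give, with probability at least $1-\delta_0$,

$$\|f_\rho-f_\lambda\|_D^2\lesssim\lambda^{2r}+\frac{\log(1/\delta_0)}N\big(1+\lambda^{2r-\alpha}\log(e/\lambda)\big)\lesssim\epsilon+\lambda^{2r}\frac{\ell^2}{N\lambda^\alpha}\lesssim\epsilon .$$

Thus $\mathbb P(\mathcal E^c)\le6\delta_0$.

Let $h\in\mathcal H_M$ attain $d_M$, and take $h_j=h$ in Lemma 6. On $\mathcal E$, (6) gives

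$$\frac1m\sum_jA_j^2\le2\|f_\rho-h\|_D^2+2q\lambda^2\|C_\lambda^{-1/2}h\|_K^2\lesssim\epsilon+d_M.$$

By (3) and (6), it follows that on $\mathcal E$,

$$\|\bar f-f_\rho\|_\rho^2\lesssim\epsilon+d_M+\|\bar z\|_\rho^2.\tag{7}$$

Apply Lemmas 18 and 19(i) with $s=t+2$. The total failure probability is at most $(0.6+2e^{-2})e^{-t}<e^{-t}$.

For the expectation, take $t=1$ and integrate (7) over $\mathcal E$, using the expectation bounds in the same two lemmas. Comparison with $f=0$ in (1) gives $\lambda\|\widehat f_j\|_K^2\le B^2$. The contribution of $\mathcal E^c$ is therefore $\lesssim\delta_0/\lambda\le\lambda^{2r}$. ∎

**Proof of Corollary 8.** Here $N\lambda^\alpha=N^\theta$. For large $N$, we have $\ell^{1+1/\alpha}\le2^{1+1/\alpha}N^\theta$ and $c\ell\le N^\theta$. Apply Theorem 7 with $N_0=N$ and a larger $a$. ∎

**Proof of Theorem 9.** Condition on a regular pool. Let $h_g$ be the best approximation of $f_\lambda$, in the norm $\|\cdot\|_\lambda$, from the span of the centers of group $g$. Lemma 18 gives $\mathbb E\|h_g-f_\lambda\|_\lambda^2\lesssim\lambda^{2r}$.

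Use $h_g$ in Lemma 6 for each client $j$ of group $g$. Since $h_g$ is independent of $D_j$, Lemma 14 and (6) give

$$\mathbb EA_j^2\le2\,\mathbb E\|f_\rho-h_g\|_\rho^2+2c_0\lambda^2\,\mathbb E\|C_\lambda^{-1/2}h_g\|_K^2\lesssim\lambda^{2r}.\tag{8}$$

Let $Y_g$ be the uncorrupted average of group $g$ minus $f_\lambda$, so that

$$Y_g=h_g-f_\lambda+\frac1{\lfloor m/k\rfloor}\sum_{j\in g}(e_j+z_j).$$

These vectors are independent. They lie in the finite-dimensional span of $f_\lambda$ and the $K_{u_i}$, which we equip with $\|\cdot\|_\lambda$.

*Estimate in a fixed direction.* A functional of norm at most one has the form $\langle v,\cdot\rangle_K$ with $\langle v,C_\lambda^{-1}v\rangle\le1$. By (3), Lemma 14 and (8),

$$\mathbb E|\langle v,e_j\rangle|\le(c_0\mathbb EA_j^2)^{1/2}\lesssim\lambda^r.$$

Lemma 19(ii) and $\lfloor m/k\rfloor\ge m/(2k)$ then give $\mathbb E|\langle v,Y_g\rangle|\lesssim\lambda^r+\sqrt{k/N}$.

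*Estimate the signed average.* Give each client the random sign of its group, and put $\eta_j=0$ for unused clients. Lemma 15, with $t=1$ and a larger $a$, gives $\mathbb Eq\lesssim1$. By (3), (8) and Cauchy–Schwarz, $\mathbb E\|m^{-1}\sum_j\eta_je_j\|_\lambda\lesssim\lambda^r$. By Lemma 19(ii), $\mathbb E\|m^{-1}\sum_j\eta_jz_j\|_\lambda^2\lesssim\lambda^{-\gamma}/N$. Hence

$$\mathbb E\Big\|\frac1k\sum_g\eta_gY_g\Big\|_\lambda\lesssim\lambda^r+\sqrt{\lambda^{-\gamma}/N}.$$

*Apply the filter.* Lemma 20 now applies with $\varrho^2\lesssim\lambda^{2r}+(\lambda^{-\gamma}+k)/N$. By duality, its conclusion says that

$$\Big\|\sum_{g\in\mathcal I}\xi_gY_g\Big\|_\lambda^2\lesssim k\varrho^2\sum_g\xi_g^2\qquad\text{for all real }\xi_g.$$

Regularity makes $\|\cdot\|_U$ and $\|\cdot\|_\lambda$ equivalent, so the same holds in $\|\cdot\|_U$.

Remove from $\mathcal I$ the at most $b\le k/4$ groups that contain a corrupted client. At least $0.7k$ groups remain, whatever the adversary does. Lemma 21, with $h=f_\lambda$, gives $\|\widetilde f-f_\lambda\|_U\lesssim\varrho$. The claim follows from (6). The failure probability is at most $2\delta_0+e^{-k/51200}\le0.2e^{-t}+e^{-2t}$.

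If the centers are shared, condition also on them, on the event of Lemma 18 with $s=t+2$. The groups remain independent and the argument is unchanged. The total failure probability is at most $(0.2+e^{-1}+e^{-2})e^{-t}<e^{-t}$. ∎

**Proof of Corollary 10.** We have $N\lambda^\alpha=\max\{N^\theta,k\}$ and $b+t\le k\lesssim b+t$, so Theorem 9 applies. Moreover,

$$\lambda^{-\gamma}/N\le N^{-2r/(2r+\gamma)},\qquad\lambda^{2r}\le N^{-2r/(2r+\gamma)}+(k/N)^{2r/\alpha}.\qquad∎$$

### A.4 Proofs of the Lower Bounds

Take finitely many atoms $x$, with masses $p_x$ and parameters $\varsigma_x\in(0,1]$, and put

$$K(x,x')=\mathbf 1\{x=x'\}\,\varsigma_x/p_x.$$

Any remaining mass sits at a point where $K$ and $f_\rho$ vanish. The nonzero eigenvalues of $L$ are the $\varsigma_x$, and $\mathcal N_x(\mu)=\varsigma_x/(p_x(\varsigma_x+\mu))$. We have $z/(z+\mu)\le(z/\mu)^u$ for $u\in[0,1]$. The kernel bound and Assumptions 2–4 therefore hold with the constants of $\mathcal P$ whenever

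$$\varsigma_x^\alpha\le2p_x,\qquad\sum_x\varsigma_x^\gamma\le2,\qquad\sum_xp_xf_\rho(x)^2\varsigma_x^{-2r}\le1.\tag{9}$$

All examples below satisfy (9).

**Proof of Theorem 11.** It suffices to treat each term of $\mathcal R$ separately.

*The first term* is classical (Caponnetto and De Vito, 2007), and we verify it for $\mathcal P$ by Assouad's method. Take $d=\lceil N^{\gamma/(2r+\gamma)}\rceil$ atoms of mass $1/d$, with $\varsigma=d^{-1/\gamma}$. Let $f_\rho=\pm\varsigma^r/2$ with independent uniform signs, and let the noise is standard normal.

Flipping one sign gives a Kullback–Leibler divergence of $N\varsigma^{2r}/(2d)\le1/2$ between the sample laws. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. So at least a tenth of the signs are wrong with probability at least $1/6>e^{-2}$. On that event, the excess risk is at least $\varsigma^{2r}/40\gtrsim N^{-2r/(2r+\gamma)}$. The same probability bound holds for some fixed choice of signs.

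*The second term.* Put $p=\max\{b,t\}/(4N)\le1/4$. We compare $y\equiv0$ with one of two alternatives having the same kernel and marginal.

- Take one atom of mass one, with $\varsigma=1$. Let $y=p^{-1/2}$ with probability $p$, and $y=0$ otherwise. Then $\|f_\rho\|_\rho^2=p$, and the variance is at most one.
- Take one atom of mass $p$, with $\varsigma=p^{1/\alpha}$. Let $y=\varsigma^rp^{-1/2}$ on the atom and $y=0$ elsewhere. Then $\|f_\rho\|_\rho^2=p^{2r/\alpha}$.

Couple the null and the alternative so that they have the same inputs and the same algorithmic randomness. Under the alternative, the number of nonzero labels is $\mathrm{Bin}(N,p)$. Whenever it is at most $b$, the adversary makes the affected clients act as if these labels were zero.

If $b\ge t$, this event has probability at least $3/4$ by Markov's inequality. Otherwise, its probability is at least $(1-p)^N\ge e^{-t/2}$. Both numbers exceed $2e^{-t}$.

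On this event the two outputs coincide, and their distance from one of the two targets is at least half the distance between the targets. Under one of the two hypotheses, the excess risk is thus at least $p/4$, respectively $p^{2r/\alpha}/4$, with probability greater than $e^{-t}$. ∎

**Proof of Proposition 12.** All examples are noiseless. Functions in $\mathcal H_M$ vanish on atoms that are not centers.

For $p\le1/4$, define a basic example with $\varsigma=p^{1/\alpha}$ and $d=\lceil\varsigma^{2r}/(2p)\rceil$ atoms of mass $p$. Let $f_\rho=\beta>0$ on the atoms, where $dp\beta^2=\varsigma^{2r}/2$. Then $dp\le1$ and $\beta\le1$. Since $\theta\ge0$, we have $d\le1+\varsigma^{2r-\alpha}\le2\varsigma^{-\gamma}$, so (9) holds.

*Part 1.* Take $p=1/(4M)$. Each atom is a center with probability at most $1/4$. With probability at least $1/2$, at least half the atoms are missed, and the error is at least $\varsigma^{2r}/4$.

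*Part 2.* Take $p=t/(4M)$. Since $2r\ge\alpha$, we have $d=1$. The atom is missed with probability at least $(1-p)^M\ge e^{-t/2}$, and the error is then $\varsigma^{2r}/2$.

*Part 3.* Take instead $d=2M$ atoms of mass $1/d$, with $\varsigma=d^{-1/\gamma}$ and $f_\rho=\varsigma^r$. At least half are missed, so the error is at least $\varsigma^{2r}/2$.

*Part 4.* Use the basic example with $p=1/(4n)$. Problem (1) separates over the atoms, so $0\le\widehat f_j(x)\le\beta\,\mathbf 1\{x\text{ occurs in }D_j\}$. The mean of $\bar f$ over the atoms has expectation at most $\beta/4$, so it is at most $\beta/2$ with probability at least $1/2$. Jensen's inequality then gives an error of at least $\varsigma^{2r}/8$.

*Part 5.* Put $d=\lfloor\lambda^{-\gamma}\rfloor$ and $d'=\lfloor\sqrt d\rfloor$. Take $d$ light atoms of mass $1/(2d)$, with $\varsigma=d^{-1/\gamma}$ and $f_\rho=0$. Add $d'$ heavy atoms of mass $1/(2d')$, with $\varsigma=(d')^{-1/\gamma}$ and $f_\rho=(d')^{-r/\gamma}$.

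If atom $x$ has empirical frequency $\widehat p_x$, its examples have total ridge leverage $\widehat\varsigma_x/(\widehat\varsigma_x+\lambda)$, where $\widehat\varsigma_x=\varsigma_x\widehat p_x/p_x$. The ratio $N/d$ grows polynomially. By Chernoff's bound, with probability tending to one, every light atom has $\widehat p_x\ge p_x/2$ and hence total leverage at least $1/3$. Each heavy atom then has sampling probability at most $3/d$.

Let $\eta=\min\{1/4,r/(2\gamma)\}$. For large $c$ and $N$, we have $M\le\eta d(\log d)/6$, so each heavy atom is missed with probability at least $e^{-6M/d}\ge d^{-\eta}$. Given the inputs, these events are pairwise negatively correlated, and $d'd^{-\eta}\to\infty$. By Chebyshev's inequality, at least $d'd^{-\eta}/2$ heavy atoms are missed with probability tending to one. The error is then at least

$$\tfrac14d^{-\eta}(d')^{-2r/\gamma}\ge\tfrac14d^{-3r/(2\gamma)}\ge\tfrac14\lambda^{3r/2}.\qquad∎$$
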